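# A Short Proof of the Xie–Wu Convergence Rates under Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie and Wu applied geometric extrapolation to a bias reduced kernel density estimator. They stated bias and variance expansions that give mean squared error $O(n^{-8/9})$ without symmetry of the kernel. We give a short proof for the same untruncated estimator, replacing their series calculations by five moments of one kernel and Taylor's formula in two variables. Their theorem is false as printed, so hypotheses must be added. We assume that the density is bounded and is positive at the point of estimation. We also impose regularity, tail and integrability conditions on the kernel, which the normal kernel and a skewed gamma kernel satisfy. With four derivatives, their bias remainder $O(h^5)$ must be replaced by $o(h^4)$. We recover $O(h^5)$ under a Lipschitz condition on the fourth derivative and a fifth moment condition. Examples show that positivity, the integrability condition and the extra smoothness cannot simply be omitted.

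## Keywords

Kernel Density Estimation, Higher Order Kernel, Geometric Extrapolation, Delta Method, Mean Squared Error

## 1. Introduction

The accuracy of a density estimator $\hat f$ at a point is usually measured by its mean squared error,
$$\operatorname{MSE}(\hat f(x))=\operatorname{Bias}^2(\hat f(x))+\operatorname{Var}(\hat f(x)).$$
A nonnegative kernel with bandwidth $h$ typically gives bias of order $h^2$ and variance of order $(nh)^{-1}$. To improve on the resulting rate $n^{-4/5}$, one cancels the leading terms of the bias.

Article [1] did this with linear combinations of kernel estimators. Article [2] used a product of powers of two estimators instead, a method known as geometric extrapolation; see also [3]. Article [4] treated these devices, together with corrections by derivatives of the kernel, as forms of generalized jackknifing. Xie and Wu [5] combined two of them: they subtracted an estimate of the $h^2$ term and removed the $h^3$ term by geometric extrapolation (see also the thesis [6]). Their main result is Theorem 3.1 of [5].

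The only earlier proof known to us is theirs, which follows [2]. It expands the estimator and its second derivative separately, and writes the mean as an infinite series. It then passes through a logarithmic series, an exponential series and two binomial series. Finally it takes expectations of the local expansions, although the denominator of the estimator can be arbitrarily close to zero.

Our proof uses none of these series. The bias reduced estimator is an ordinary kernel estimator with a different kernel, as is known from [4] and [7, Equation (4)]. Its geometric extrapolation is tangent to a linear extrapolation, a relation already present in [2] and [4]. We transfer the mean and variance from one to the other by the classical delta method for moments [8, Section 27.7], [9]. On the rare event where the denominator is small, we insert extra powers of the deviation and use Hölder's inequality, as article [10] does for nonnegative weights. Our weights have both signs, and the one step we have not seen elsewhere is the bound (3.5) that handles them. These references are given for credit only, and no result from them is assumed.

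We obtain every conclusion of the main theorem of [5], but not from its printed hypotheses, which are insufficient. We add $f(x)>0$, the boundedness and tail condition 4), and the kernel condition 5). For the remainder $O(h^5)$ alone, we also add the smoothness condition (S).

Section 2 treats the bias reduced estimator and Section 3 proves the main theorem. Section 4, which the proofs do not use, examines the added hypotheses. Section 5 contains closing remarks.

## 2. The Bias Reduced Kernel Estimator

Let $X_1,\dots,X_n$ be independent with density $f$, and fix a point $x$. Let $K$ be a probability density with moments $m_j=\int u^jK(u)\,du$. Write $N=nh$. The ordinary and the bias reduced estimators are
$$f_h(x)=\frac1N\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\qquad \tilde f_h(x)=f_h(x)-\frac{m_2}{2}h^2f_h''(x).$$
Thus
$$\tilde f_h(x)=\frac1N\sum_{i=1}^nL\Big(\frac{x-X_i}{h}\Big),\qquad L=K-\frac{m_2}{2}K''. \tag{2.1}$$

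The conditions listed in [5] are:

1) $m_1=0$.

2) $f$ has four derivatives near $x$.

3) $h\to0$ and $N\to\infty$ as $n\to\infty$.

Taylor's formula is integrated there over the whole line. To justify this we assume:

4) $K\in C^2$, the functions $f$, $K$ and $K''$ are bounded, and $\int u^4(K+|K''|)\,du<\infty$.

Remainders of order $h^5$ will use the further condition
$$f^{(4)}(x+t)-f^{(4)}(x)=O(|t|)\ \text{ as }t\to0,\qquad \int|u|^5|L(u)|\,du<\infty. \tag{S}$$
Constants may depend on $f$, $K$ and $x$, but not on $n$ or $h$.

**Theorem 2.1.** Under 1)–4),
$$E\tilde f_h(x)=f(x)+b_3h^3+b_4h^4+r(h),\qquad b_3=-\frac{m_3}{6}f'''(x),\quad b_4=\frac{m_4-6m_2^2}{24}f^{(4)}(x), \tag{2.2}$$
where $r(h)=o(h^4)$, and $r(h)=O(h^5)$ if (S) holds. Moreover,
$$\operatorname{Var}\tilde f_h(x)=\frac{f(x)}{nh}\int L^2(u)\,du+O(n^{-1}). \tag{2.3}$$
Hence the MSE is $O(h^6+(nh)^{-1})$, which is $O(n^{-6/7})$ for $h\asymp n^{-1/7}$.

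**Proof.** Two integrations by parts give $\int u^jK''=\int(u^j)''K$ for $0\le j\le4$. (To avoid boundary terms, multiply $u^j$ by a smooth cutoff $\chi(u/T)$ and let $T\to\infty$, using 4).) The moments of $L$ of orders $0,\dots,4$ are therefore
$$1,\quad 0,\quad 0,\quad m_3,\quad m_4-6m_2^2.$$

Write $f(x+t)=\sum_{j=0}^4f^{(j)}(x)t^j/j!+t^4\varepsilon(t)$. Then $\varepsilon(t)\to0$ as $t\to0$, and $\varepsilon$ is bounded because $f$ is. Substituting in $E\tilde f_h(x)=\int L(u)f(x-hu)\,du$ gives (2.2) with
$$r(h)=h^4\int u^4L(u)\,\varepsilon(-hu)\,du.$$
This is $o(h^4)$ by dominated convergence. Under (S) we have $|\varepsilon(t)|\le C|t|$, so it is $O(h^5)$.

Finally,
$$\operatorname{Var}\tilde f_h(x)=\frac1N\int L^2(u)f(x-hu)\,du-\frac1n\big(E\tilde f_h(x)\big)^2,$$
and $|f(x-hu)-f(x)|\le Ch|u|$ gives (2.3). □

**Remark 2.1.** Equation (2.6) of [5] has $\frac12m_2^2\int(K'')^2$ where (2.3) has $\int L^2$. For the normal kernel these are $3/(16\sqrt\pi)$ and $27/(32\sqrt\pi)$, so the printed constant is incorrect. The rates are unaffected.

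## 3. The Geometric Extrapolation

Put $A=\tilde f_h(x)$ and $B=\tilde f_{2h}(x)$. As in the proof in [5], $B$ is obtained from $A$ by replacing $h$ with $2h$ throughout. The estimator of Xie and Wu and its linear counterpart are
$$G=A^{8/7}B^{-1/7}=A\,(A/B)^{1/7},\qquad H=\tfrac87A-\tfrac17B. \tag{3.1}$$
We take real seventh roots, with the conventions $0/0=0$ and $|a/0|=\infty$ for $a\ne0$.

Conditions 1)–4) allow $E|G|=\infty$ for every $n$ (Example 4.3). We exclude this by a condition on the kernel alone:

5) For some $p\in(2/7,1)$,
$$\sup_{c\in\mathbb R}\int\Big|\frac{L(2u)}{L(u)-c}\Big|^p\,du<\infty.$$

**Theorem 3.1.** Assume 1)–5) and $f(x)>0$. Then
$$\operatorname{Bias}(G)=\Big(\frac27m_2^2-\frac1{21}m_4\Big)f^{(4)}(x)\,h^4+o(h^4)+O\big((nh)^{-1}\big), \tag{3.2}$$
where $o(h^4)$ may be replaced by $O(h^5)$ if (S) holds. Moreover,
$$\operatorname{Var}(G)=\operatorname{Var}\Big[\frac87\tilde f_h(x)-\frac17\tilde f_{2h}(x)\Big]+O\big(n^{-1}h^2+(nh)^{-2}\big). \tag{3.3}$$
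Hence $\operatorname{MSE}(G)=O(h^8+(nh)^{-1})$, which is $O(n^{-8/9})$ for $h\asymp n^{-1/9}$.

**Proof.** Let $\theta=(EA,EB)$, $W=(A,B)-\theta$ and $U_i=(x-X_i)/(2h)$. Each $U_i$ has a density bounded by $2h\sup f$, and
$$N\cdot(A,B)=\sum_{i=1}^n\big(L(2U_i),\tfrac12L(U_i)\big).$$

*Moments.* The vector $NW$ is a sum of $n$ independent, centered, uniformly bounded vectors, each of mean length $O(h)$. Expand a product of $k$ of its coordinates. A term has mean zero if some sample index occurs exactly once. The terms with $j\le k/2$ distinct indices number $O(n^j)$, and each has mean $O(h^j)$. So the product has mean $O(N^{\lfloor k/2\rfloor})$. Taking $k=3$, and then even $k$ together with Jensen's inequality, we get
$$E(W_aW_bW_c)=O(N^{-2}),\qquad E|W|^s=O(N^{-s/2})\quad\text{for each }s>0. \tag{3.4}$$
By subadditivity of $t\mapsto t^p$, and then by 5) applied conditionally on $U_2,\dots,U_n$,
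$$E|A/B|^p\le 2^p\,n\,E\left|\frac{L(2U_1)}{L(U_1)+\sum_{i\ge2}L(U_i)}\right|^p=O(N). \tag{3.5}$$
In particular, $G$ is finite almost surely.

*Expansion.* The function $g(a,b)=a^{8/7}b^{-1/7}$ is smooth on $(0,\infty)^2$. At $(f(x),f(x))$ its tangent plane is $\frac87a-\frac17b$. By (2.2), $\theta$ lies within $O(h^3)$ of that point, so
$$g(\theta)=EH+O(h^6),\qquad \nabla g(\theta)=\big(\tfrac87,-\tfrac17\big)+O(h^3). \tag{3.6}$$
Write
$$G=g(\theta)+\Lambda+Q+R,\qquad \Lambda=\nabla g(\theta)\cdot W,\quad Q=\tfrac12W^{\mathsf T}\nabla^2g(\theta)W.$$
For large $n$,
$$|R|\le C|W|^3+C|W|^4|A/B|^{1/7}. \tag{3.7}$$
If $|W|\le f(x)/2$, this is Taylor's theorem. Otherwise it holds because $|g(\theta)+\Lambda+Q|\le C|W|^3$ and $|A|\le C|W|^4$.

Hölder's inequality with $1/q+2/(7p)=1$, together with (3.4) and (3.5), now gives
$$ER^2\le CE|W|^6+C\big(E|W|^{8q}\big)^{1/q}\big(E|A/B|^p\big)^{2/(7p)}=O(N^{-3}+N^{-4}\cdot N)=O(N^{-3}).$$

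*Bias.* Since $E\Lambda=0$ and $EQ=O(N^{-1})$, (3.6) yields
$$EG=EH+O(h^6+N^{-1}). \tag{3.8}$$
By (2.2), $EH=f(x)-\frac87b_4h^4+\frac87r(h)-\frac17r(2h)$. This proves (3.2).

*Variance.* By (3.4), $E\Lambda^2=O(N^{-1})$, while $E(\Lambda Q)$ and $EQ^2$ are $O(N^{-2})$. Applying the Cauchy–Schwarz inequality to $E(\Lambda R)$, we obtain
$$\operatorname{Var}G-\operatorname{Var}\Lambda=2E(\Lambda Q)+2E(\Lambda R)+\operatorname{Var}(Q+R)=O(N^{-2}).$$
By (3.4) and (3.6), $\operatorname{Var}\Lambda=\operatorname{Var}H+O(h^3/N)$. This proves (3.3). The MSE bound follows because $\operatorname{Var}H=O(N^{-1})$. □

**Remark 3.1.** Condition 5) is not needed if the factor $(A/B)^{1/7}$ in (3.1) is clipped to $[0,2]$ and given any value in that interval when $B=0$. For large $n$ this changes nothing on $\{|W|\le f(x)/2\}$, and (3.7) becomes $|R|\le C|W|^3$. So under 1)–4) and $f(x)>0$, all conclusions of Theorem 3.1 hold for the clipped estimator. By (3.4), it equals $G$ outside an event of probability $O(N^{-k})$ for every $k$.

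**Remark 3.2.** The proof also gives the MSE rate asserted in Remark 3.2 of [5]. In addition to the hypotheses of Theorem 3.1, let $K$ be symmetric, let $f$ have six derivatives near $x$, and let $\int u^6|L|<\infty$. Expanding $f$ to order six gives $E\tilde f_h(x)=f(x)+b_4h^4+O(h^6)$. Replacing $8/7$ and $1/7$ by $16/15$ and $1/15$ above, we find that $A^{16/15}B^{-1/15}$ has bias $O(h^6+N^{-1})$ and variance $O(N^{-1})$. Its MSE is $O(n^{-12/13})$ for $h\asymp n^{-1/13}$.

## 4. Study of the Hypotheses

We first give a way to check 5). Suppose that $L(2u)$ vanishes outside an open interval $I$, on which $L$ is $C^1$ and $L'$ has finitely many zeros. By Hölder's inequality,
$$\int_I\Big|\frac{L(2u)}{L(u)-c}\Big|^{0.3}du\le\left(\int_I\frac{|L'(u)|}{|L(u)-c|^{0.9}}\,du\right)^{1/3}\left(\int_I\frac{|L(2u)|^{0.45}}{|L'(u)|^{1/2}}\,du\right)^{2/3}. \tag{4.1}$$
Since $L$ is bounded, the substitution $y=L(u)$ on each monotone piece bounds the first factor uniformly in $c$. Thus 5) holds with $p=0.3$ whenever the last integral is finite.

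**Example 4.1 (normal kernel).** For the standard normal density $K=\varphi$,
$$L(u)=\tfrac12(3-u^2)\varphi(u),\qquad L'(u)=\tfrac12u(u^2-5)\varphi(u).$$
Take $I=\mathbb R$. The zeros of $L'$ are simple, and the last integrand in (4.1) decays like a power of $|u|$ times $e^{-0.65u^2}$. So 5) holds.

**Example 4.2 (a skewed kernel).** Put $t=u+4$, and let $K(u)=t^3e^{-t}/6$ for $t>0$ and $K(u)=0$ otherwise. This kernel meets the requirements in 1) and 4), with $m_2=4$ and $m_3=8$. On $I=(-2,\infty)$,
$$L(u)=\tfrac16(-t^3+12t^2-12t)e^{-t},\qquad L'(u)=\tfrac16(t^3-15t^2+36t-12)e^{-t}.$$
The last cubic alternates in sign at $t=0,1,3,15$, so its zeros are simple. The last integrand in (4.1) decays like a power of $u$ times $e^{-0.4u}$. So 5) holds.

The next three examples have $x=0$ and satisfy 1)–4). Each contradicts Theorem 3.1 of [5] as printed.

**Example 4.3 (a kernel condition is needed).** Choose a smooth, compactly supported function $M$ such that:

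- $M(s)=\exp(-(s-1)^{-2})$ near $s=1$, and $M(2)>0$;
- its moments of orders $0,1,2$ are $1,0,0$.

The moments can be arranged by adding multiples of three distinct translates of a bump function, all supported in $(3,\infty)$.

Let $\lambda(u)=\frac12e^{-|u|}$, $M_\eta(u)=\eta^{-1}M(u/\eta)$ and $K=\lambda*M_\eta$. As $\eta\to0$,
$$\frac{K(u)}{\lambda(u)}=\int M(s)\,e^{|u|-|u-\eta s|}\,ds\to1$$
uniformly in $u$. Fix $\eta$ so small that $K>0$. Then $K$ is a smooth density with exponential tails, $m_1=0$ and $m_2=2$. Since $\lambda-\lambda''$ is the unit mass at zero, $L=K-K''=M_\eta$.

Take $f=\varphi$ and any $n$ and $h$. With positive probability, $L(U_i)=L(2U_i)=0$ for all $i\ge2$, and this event is independent of $U_1$. On it, when $s=U_1/\eta\ne1$ is close to $1$, both $A$ and $B$ are positive and
$$G\ge c_{n,h}\exp\big(\tfrac17(s-1)^{-2}\big),\qquad c_{n,h}>0.$$
The right side is not integrable near $s=1$, so $E\max(G,0)=\infty$. No convention for negative values of $A$ or $B$ avoids this.

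**Example 4.4 ($f(x)>0$ is needed).** Let $K=\varphi$, and let $f$ be a bounded density equal to $t^4$ near zero. Take $h=n^{-1/10}$, so that $N^{-1}=h^9$. Theorem 2.1 gives $A/h^4\to-3$ and $B/h^4\to-48$ in probability. Hence $G/h^4\to-3\cdot16^{-1/7}$ in probability. Formulas (3.2) and (3.3) would force the limit $24/7$.

**Example 4.5 (four derivatives do not give $O(h^5)$).** Let $K=\varphi$, and let $f$ be a bounded density equal to $1+|t|^{9/2}$ near zero. Then $b_3=b_4=0$ and $r(h)\sim\gamma h^{9/2}$, where
$$\gamma=\int|u|^{9/2}L(u)\,du=-\frac54\int|u|^{9/2}\varphi(u)\,du\ne0.$$
For $h=n^{-1/9}$, (3.8) gives $\operatorname{Bias}(G)\sim\frac17(8-2^{9/2})\gamma h^{9/2}$. This is not $O(h^5+N^{-1})$.

## 5. Concluding Remarks

Under the hypotheses of Theorem 3.1, the geometric extrapolation $G$ has the same mean and variance as the linear estimator $H$, up to the stated errors. The constant in its bias comes directly from the fourth moment of $L$. The possible vanishing of its denominator is controlled by the single estimate (3.5).

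Conditions 4) and 5) are sufficient, and we do not claim that they are the weakest possible. Example 4.3 shows that the untruncated estimator needs some restriction on the kernel beyond smoothness and rapid decay. We have not characterized the kernels for which (3.2) and (3.3) hold.
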